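\documentclass[a4paper,amsfonts,amssymb,amsmath,onecolumn,showkeys,nofootinbib,notitlepage]{revtex4-1}
\usepackage[utf8]{inputenc}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Exponential Multiplicity of Stable Attractors\\ in Strongly Coupled, Nearly Reciprocal Neural Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that a random network of $N$ double-well neurons typically has exponentially many stable fixed points at arbitrarily strong coupling, provided that its Gaussian couplings are sufficiently reciprocal. The correlation between opposite couplings only has to exceed a constant smaller than one, so the dynamics need not be a gradient flow. This constant, the lower bound on the growth rate and the stability margin are independent of $N$ and uniform over all coupling strengths bounded away from zero. They also cover the infinite-coupling limit, where an isolated neuron is no longer bistable. For symmetric matrices the exponential lower bound extends to even distributions of the entries whose density obeys a Poincar\'e inequality. The proof does not use the Kac--Rice formula. Fixed points are built from ground states of tilted energies and then repaired after the non-reciprocal couplings are added. The exact growth rate is not determined.
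\end{abstract}

\keywords{Stable Attractors, Disordered Neural Networks, Non-Reciprocal Couplings, Quenched Complexity}

\maketitle

{\sl Introduction} -
Networks of continuous variables in double-well potentials serve as optimization devices when their couplings are symmetric \cite{YMG}, and as trainable classifiers when they are not \cite{SAnODE}. In both cases the computation ends on a stable fixed point (SFP), so one wants to know how many SFPs a typical network has. Marino, Livi and Politi \cite{MLP} estimated this number perturbatively in the coupling strength $g$. For symmetric matrices their growth rate tends to $0.1992$ as $g\to\infty$, and their simulations show exponential growth at $g=5$. For matrices with independent entries they found no such growth at $g=5$. As they point out, the perturbative estimate is uncontrolled at large $g$. Two questions follow. Does a typical symmetric network keep exponentially many SFPs however strong the coupling? If so, does this depend on the existence of an energy function, or does it survive a finite amount of asymmetry?

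For binary spins, the mean number of metastable states is classical, both for symmetric \cite{TE,BM} and for partially symmetric couplings \cite{GRY}, and second-moment arguments give results on typical symmetric samples \cite{DGZ,MSS}. For continuous variables the usual tool is the Kac--Rice formula. It gives the mean number of stable equilibria of isotropic non-gradient fields \cite{BFK}, and it has been combined with second moments for homogeneous fields on the sphere \cite{Subag,Kivimae}. Mean-field and replica calculations treat bistable rate units \cite{SSA}, the symmetric double-well model \cite{YMG}, partially symmetric rate networks \cite{TTK} and typical samples of isotropic fields \cite{LLR}. The last work finds that the mean can exceed the typical number by an exponential factor. We know of no earlier rigorous exponential lower bound for the model of Ref.~\cite{MLP} at strong coupling, even with symmetric matrices.

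In this Letter we answer both questions. The typical growth rate stays above a positive constant up to $g=\infty$, and it does so on an $N$-independent interval of asymmetries.

\vskip .2 cm
{\sl The model} -
The network is $\dot x_i=x_i-x_i^3+gN^{-1/2}\sum_jA_{ij}x_j$. Measuring $x$ in units of $\sqrt g$ and time in units of $1/g$ gives
\begin{equation}\label{dyn}
\dot x=ax-x^3+Wx,\qquad a=1/g,\qquad W=A/\sqrt N .
\end{equation}
The value $a=0$ represents $g=\infty$. We take
\begin{equation}\label{ens}
W=\sqrt\tau\,J+\sqrt{1-\tau}\,K ,\qquad 0\le\tau\le1 .
\end{equation}
Here $J$ belongs to the Gaussian orthogonal ensemble (GOE), with variance $1/N$ off the diagonal and $2/N$ on it. The matrix $K$ is independent of $J$ and has i.i.d.\ $\mathcal N(0,1/N)$ entries. Thus $\tau$ is the correlation between $A_{ij}$ and $A_{ji}$. The diagonal of $W$ may be multiplied by any constant in $[0,1]$, which covers the conventions of Ref.~\cite{MLP}. Following that paper, we call $\sgn x$ the \emph{sign code} of $x$.

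Products and functions of vectors are taken componentwise. We write $\av v=N^{-1}\sum_iv_i$ and $\|v\|=\av{v^2}^{1/2}$, while $|v|_2$ is the Euclidean norm. For a matrix, $\|M\|$ is the operator norm, and $M\succeq\mu$ means $v^TMv\ge\mu|v|_2^2$ for all real $v$; symmetry is not assumed. A vector used as a matrix stands for the diagonal matrix with those entries. So the Jacobian of (\ref{dyn}) is $-(3x^2-a-W)$. For $W=J$ the flow decreases the energy per neuron
\begin{equation}
H(x)=\av{\tfrac14x^4-\tfrac a2x^2-\tfrac12x\,Jx}.
\end{equation}
The abbreviation w.h.p.\ means with probability tending to one as $N\to\infty$.

\vskip .2 cm
{\sl Results} -
Our main result is the following.

\begin{theorem}\label{main}
For every $g_0>0$ there are $\tau_0<1$, $h_0>0$ and $\mu>0$ with the following property. For each $g\in[g_0,\infty]$ and $\tau\in[\tau_0,1]$, w.h.p.\ the system (\ref{dyn}), (\ref{ens}) has at least $e^{h_0N}$ fixed points such that
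\begin{equation}\label{stable}
3x^2-a-W\succeq\mu ,
\end{equation}
and whose sign codes differ pairwise in at least $h_0N$ places.
\end{theorem}

By (\ref{stable}), all eigenvalues of the Jacobian have real part at most $-\mu$.

The construction starts from the symmetric matrix $J$. Even at $a=0$, the reaction of the network makes the position $x_i=0$ unstable. As a result, no neuron lies in a certain interval $(-2b,2b)$ at any low-energy point where $H$ is almost convex (Lemma~\ref{zone} fixes $b>0$). Choose an odd, piecewise polynomial $C^2$ function $\phi$ with $|\phi|\le1$ and $\phi(t)=\sgn t$ for $|t|\ge b$. For a pattern $\omega\in\{\pm1\}^N$ define
\begin{equation}
H_\omega(x)=H(x)-\epsilon\av{\omega\,\phi(x)} .
\end{equation}
The tilt changes which minimum is the lowest, but it exerts no force at that minimum.

\begin{proposition}\label{tilt}
There are $\epsilon_0,c>0$, depending only on $g_0$, such that for $0<\epsilon\le\epsilon_0$ and each $\omega$, w.h.p.\ every global minimizer $x^*$ of $H_\omega$ is a local minimum of $H$, with $\min_i|x_i^*|\ge2b$ and $\av{\omega\sgn x^*}\ge c\epsilon^4$.
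\end{proposition}

The harder step is to replace $J$ by $W$. The implicit function theorem does not suffice, because the force $(W-J)x^*$ has Euclidean norm of order $\sqrt N$. Its components have Gaussian tails, so one expects a finite fraction of the neurons to be pushed past a fold bifurcation for any $\tau<1$. We move the endangered neurons to their other well. This endangers further neurons, and no energy forces the cascade to stop. We prove that it nevertheless ends after $O(\ln N)$ rounds.

\begin{proposition}\label{repair}
There are $\epsilon\in(0,\epsilon_0]$ and $\mu,\kappa_0,C>0$, depending only on $g_0$, such that the following holds for $0<\kappa\le\kappa_0$, $1-\kappa^2/36\le\tau\le1$ and each $\omega$. W.h.p.\ the system (\ref{dyn}) has a fixed point that satisfies (\ref{stable}), has no zero component, and whose sign code differs from that of a minimizer of $H_\omega$ in at most $C\kappa^2N$ places.
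\end{proposition}

Both propositions are proved in the End Matter.

\begin{proof}[Proof of Theorem~\ref{main}]
Take $\epsilon$ from Proposition~\ref{repair}, put $m=c\epsilon^4/2$, and choose $\kappa\le\kappa_0$ with $2C\kappa^2\le m$. Let $\mathcal S\subset\{\pm1\}^N$ consist of the sign codes of the fixed points that satisfy (\ref{stable}) and have no zero component. For each $\omega$, w.h.p.\ some $s\in\mathcal S$ has $\av{\omega s}\ge m$. The probability of this event does not depend on $\omega$, since the gauge transformation $W_{ij}\to\omega_iW_{ij}\omega_j$ preserves the ensemble. By Markov's inequality, w.h.p.\ the event occurs for at least half of all patterns.

Let $\mathcal S'$ be a maximal subset of $\mathcal S$ with pairwise Hamming distances at least $mN/4$. Each of those patterns has overlap at least $m/2$ with an element of $\mathcal S'$. By Hoeffding's inequality, one element has such an overlap with at most a fraction $e^{-m^2N/8}$ of the patterns. Hence $|\mathcal S'|\ge\frac12e^{m^2N/8}$. We take $h_0=m^2/9$ and $\tau_0=1-\kappa^2/36$.
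\end{proof}

{\sl Different ensembles} -
In the symmetric case the entries need not be Gaussian. A law obeys a Poincar\'e inequality if $\mathrm{Var}\,f\le C\,\EE f'^2$ for some $C$ and all Lipschitz $f$. The Gaussian and uniform laws are examples.

\begin{theorem}\label{sym}
Let $W=J=A/\sqrt N$ be symmetric. Suppose that the $A_{ij}$, $i<j$, are i.i.d.\ with an even density of unit variance obeying a Poincar\'e inequality, and that the $A_{ii}$ are independent copies multiplied by a fixed constant. For every $g_0>0$ there are $\epsilon_0,c>0$ such that the following holds for each $g\in[g_0,\infty]$ and $0<\epsilon\le\epsilon_0$. W.h.p.\ the system (\ref{dyn}) has at least $\exp(c\epsilon^8N)$ asymptotically stable fixed points with distinct sign codes and with $H\le\min H+2\epsilon$.
\end{theorem}

\begin{proof}
Proposition~\ref{tilt} is proved below for these ensembles, with constants that also depend on the law. Every minimizer of $H_\omega$ has $H\le\min H+2\epsilon$. The counting argument above therefore gives the stated number of local minima of $H$. The equations $x_i^3=ax_i+(Jx)_i$ have at most $3^N$ solutions, because they reduce every polynomial to one of degree at most two in each variable. Each local minimum is thus an isolated critical point, and so it is asymptotically stable for the gradient flow.
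\end{proof}

{\sl Conclusions and perspectives} -
Exponential multistability at strong coupling does not require a gradient structure. It comes from the reciprocal part of the couplings, which gives each neuron an effective double well even when its own potential has a single one. The constants $h_0$ and $1-\tau_0$ produced by the proof are very small, and we neither confirm nor refute the value $0.1992$. We also make no claim about $\tau=0$ or about the sizes of the basins of attraction. Together with the simulations of Ref.~\cite{MLP}, Theorem~\ref{main} suggests that at $g=\infty$ the SFPs disappear at a critical reciprocity smaller than one. Locating it remains open.

\newpage
\section{END MATTER}

Throughout, $0\le a\le1/g_0$. The constants $c,C>0$ may change from line to line. Unless stated otherwise they depend only on $g_0$ and on the law of the entries, and not on $N$, $\tau$ or the small parameters introduced below. We always take $N$ large. All sets that occur are semialgebraic, so all selections can be made measurably.

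We use four standard facts \cite{Ver,AT}. In the first two, $\xi$ is a standard Gaussian vector in $\mathbb R^n$.
\begin{itemize}
\item[(G1)] If $F$ is $\ell$-Lipschitz, then $\PP(F(\xi)-\EE F(\xi)>t)\le e^{-t^2/2\ell^2}$.
\item[(G2)] (Hanson--Wright) $\PP(|\xi^TM\xi-\tr M|>tn\|M\|)\le2e^{-cn\min(t,t^2)}$.
\item[(G3)] (Sudakov) If $X_1,\dots,X_n$ are centered and jointly Gaussian, with $\mathrm{Var}(X_i-X_j)\ge v^2$ for $i\ne j$, then $\EE\max_iX_i\ge cv\sqrt{\ln n}$.
\item[(G4)] (Sudakov--Fernique) If two Gaussian processes have the same means, and the increments of the first have no larger variance than those of the second, then the first has no larger expected supremum.
\end{itemize}

\subsection{Tilted ground states}

In this subsection $J$ is any ensemble of Theorem~\ref{sym}; the GOE is one of them. A Poincar\'e inequality implies that all moments are finite, so $\|J\|\to2$ in probability \cite{BY}. It also holds for product measures, with the same constant.

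Fix $L$ so large that $H_\omega(x)>0=H_\omega(0)$ whenever $\av{x^4}\ge L$, $\|J\|\le3$ and $\epsilon\le1$. Put
\[
\Omega=\{x:\av{x^4}\le L\},\qquad E=\min_\Omega H_\omega .
\]
When $\|J\|\le3$, the minimizers on $\Omega$ are exactly the global minimizers.

\subsubsection{A forbidden interval}

\begin{lemma}\label{zone}
There is a constant $b\in(0,1)$ such that w.h.p.\ $\|J\|\le3$ and every $x\in\Omega$ with $3x^2-a-J\succeq-b^2$ has $\min_i|x_i|\ge2b$.
\end{lemma}

\begin{proof}
W.h.p.\ $\max_i|J_{ii}|=o(1)$. By Chernoff's bound there is a constant $\gamma>0$ such that w.h.p.\ every row has at least $2\gamma N$ off-diagonal entries with $J_{ij}^2\ge1/2N$. Given $x$ and $i$, set $v_j=J_{ij}$ if $j\ne i$ and $x_j^4\le L/\gamma$, and $v_j=0$ otherwise. At most $\gamma N$ sites have $x_j^4>L/\gamma$, so $|v|_2^2\ge\gamma/2$. Let $\Lambda=3\sqrt{L/\gamma}+4$. Testing the hypothesis on $e_i+v/\Lambda$ gives
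\[
0\le3x_i^2-a-J_{ii}+b^2-2|v|_2^2/\Lambda+|v|_2^2/\Lambda .
\]
With $14b^2=\gamma/2\Lambda$ this yields $3x_i^2\ge13b^2-o(1)$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{tilt}}

Choose $\epsilon_0\le1$ with $\epsilon_0\max|\phi''|\le b^2$. At a minimizer of $H_\omega$ we have $3x^2-a-J-\epsilon\omega\phi''(x)\succeq0$, so Lemma~\ref{zone} applies. The tilt is then constant near the minimizer, which is therefore a local minimum of $H$.

For the overlap we may take $\omega=(1,\dots,1)$, by gauge invariance. Let $x(J)$ be a minimizer on $\Omega$. Fix $i$ and let $J'$ be $J$ with the off-diagonal entries of row and column $i$ negated. Let $x'$ be $x(J')$ with its $i$th component negated. Then $x'$ minimizes the energy with matrix $J$ and $\omega_i=-1$, and the minimum is $E(J')$. Comparing the two tilts shows that $Z=N[E(J')-E(J)]$ satisfies
\begin{equation}\label{sandwich}
2\epsilon\,\phi(x_i')\le Z\le2\epsilon\,\phi(x_i).
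\end{equation}

As a function of $(A_{ij})_{j\ne i}$, the variable $Z$ is odd and Lipschitz, with $|\nabla Z|_2^2\le C(x_i^2+x_i'^2)$ almost everywhere. Its gradient vanishes almost everywhere on the set where it takes the extreme values $\pm2\epsilon$. The probability $p=\PP(|Z|<2\epsilon)$ does not depend on $i$, and some $i$ has $\EE x_i^4=\EE x_i'^4\le L$. For that $i$, the Poincar\'e and Cauchy--Schwarz inequalities give
\[
4\epsilon^2(1-p)\le\EE Z^2\le C\,\EE\big[(x_i^2+x_i'^2)\one_{|Z|<2\epsilon}\big]\le C\sqrt p .
\]
Hence $p\ge c\epsilon^4$.

By (\ref{sandwich}), $\phi(x_i)-\phi(x_i')$ is never negative. It equals $2$ when $|Z|<2\epsilon$ and the event of Lemma~\ref{zone} occurs. Since $\EE\phi(x_i')=-\EE\phi(x_i)$ for every $i$, we obtain $\EE\av{\phi(x)}\ge c\epsilon^4-o(1)$.

Now display the dependence on $\epsilon$ by a subscript. Any minimizers satisfy
\[
\av{\phi(x_{\epsilon/2})}\le\frac2\epsilon\,(E_{\epsilon/2}-E_\epsilon)\le\av{\phi(x_\epsilon)} .
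\]
The middle term has mean at least $c\epsilon^4-o(1)$. Its variance is at most $C/\epsilon^2N$, by the Poincar\'e inequality in all the entries. Chebyshev's inequality completes the proof. \qed

\subsection{Cavity estimates}

From now on $J$ is a GOE matrix, $\omega$ is fixed and $x^*$ is a minimizer of $H_\omega$. For a set $S$ of neurons, $\mathcal F_S$ denotes the $\sigma$-field generated by the $J_{ij}$ and $K_{ij}$ with $i,j\notin S$. Removing a few neurons may change the ground state completely. We show that the ground state still lies near a short list of points determined by $\mathcal F_S$, and that this is enough to justify the cavity method. Below, $\zeta_0$ is a small constant.

\subsubsection{Entropy of the low-energy states}

Let $\mathcal G(\delta)=\{x\in\Omega:H_\omega(x)\le E+\delta\}$. We probe this set with an independent copy of the disorder, a device familiar from the study of multiple valleys \cite{Cha,DEZ}.

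\begin{lemma}\label{cover}
Let $N^{-1/30}\le\zeta\le\zeta_0$. With probability at least $1-e^{-\sqrt N}$, the set $\mathcal G(3\zeta^6)$ is covered by at most $e^{\zeta N}$ balls of $\|\cdot\|$-radius $\zeta$.
\end{lemma}

\begin{proof}
Put $\delta=3\zeta^6$, let $J'$ be an independent GOE matrix, and let $\bar E(J)=\EE_{J'}E(J+\sqrt\delta J')$. Since $J+\sqrt\delta J'$ has the law of $\sqrt{1+\delta}\,J$, we have $\EE(E-\bar E)\le C\delta$. The function $E-\bar E$ is $CN^{-1/2}$-Lipschitz in the underlying standard Gaussians. By (G1), $E-\bar E\le C\delta$ except with probability $e^{-c\delta^2N}\le e^{-\sqrt N}$. On the other hand,
\[
\bar E\le E+\delta-\tfrac12\sqrt\delta\;\EE_{J'}\max_{x\in\mathcal G(\delta)}\av{x\,J'x},
\]
so the expected maximum is at most $C\sqrt\delta$.

We have $\mathrm{Cov}(\av{xJ'x},\av{yJ'y})=2\av{xy}^2/N$. The increment between $x$ and $y$ therefore has variance at least $\|x-y\|^2\|x+y\|^2/N$. By (G3), any $n$ points of $\mathcal G(\delta)$ with $\|x\pm y\|\ge\zeta$ for all pairs satisfy $\ln n\le C\delta N/\zeta^4\le C\zeta^2N$. A maximal such family and its negative provide the centers.
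\end{proof}

Let $H^S_\omega$ be the energy with the rows and columns of $J$ in $S$ set to zero, and put
\[
\mathcal G_S(\zeta)=\{x\in\Omega:H_\omega^S(x)\le\textstyle\min_\Omega H_\omega^S+2\zeta^6\}.
\]
This set is determined by $\mathcal F_S$. If $\|J\|\le3$ and $|S|\le\zeta^{25}N$, then $|H_\omega-H_\omega^S|\le C\|x\one_S\|\le C\zeta^{25/4}\le\zeta^6/2$ on $\Omega$. Hence
\begin{equation}\label{incl}
x^*\in\mathcal G_S(\zeta)\subset\mathcal G(3\zeta^6).
\end{equation}
On the event of Lemma~\ref{cover}, each of these sets therefore has an $\mathcal F_S$-measurable cover by $e^{\zeta N}$ balls of radius $\zeta$. Any list built below from $\mathcal G_S(\zeta)$ is understood to be empty if no such cover exists or if $|S|>\zeta^{25}N$.

\subsubsection{The reaction term}

For vectors $D,D'$ define the distance $d(D,D')=\av{\min(|D-D'|,1)}$. Let $0<\mu\le1$. If $D-W\succeq\mu$ and $D'-W'\succeq\mu$, then
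\begin{equation}\label{trace}
N^{-1}\big|\tr(D-W)^{-1}-\tr(D'-W')^{-1}\big|\le C_\mu\big(\sqrt{d(D,D')}+\|W-W'\|\big).
\end{equation}
Indeed, the difference of the inverses has norm at most $2/\mu$. By the resolvent identity it is the sum of a matrix of rank at most $\sqrt d\,N$ and a matrix of norm at most $(\sqrt d+\|W-W'\|)/\mu^2$.

\begin{lemma}\label{iso}
Let $N^{-1/2}\le\zeta\le\zeta_0$. For each $S$ with $|S|\le\zeta^2N$, let $\mathcal D_S\subset\mathbb R^N$ be a union of at most $e^{\zeta N}$ pieces of $d$-diameter at most $\zeta$, all determined by $\mathcal F_S$. Outside an event of probability $Ce^{-\zeta N}$, the following holds whenever $\|W\|\le4$. For every such $S$, every $D\in\mathcal D_S$ with $D-W\succeq\mu$, and every $u$ such that $(D-W)u$ vanishes outside $S$,
\begin{equation}\label{onsager}
|(Wu-\chi_Du)_S|_2\le C_\mu\,\zeta^{1/5}|u_S|_2,\qquad \chi_D=\frac\tau N\tr(D-W)^{-1}.
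\end{equation}
\end{lemma}

\begin{proof}
Constants in this proof may depend on $\mu$. Let $T=S^c$ and $R=[(D-W)_{TT}]^{-1}$. Then
\[
(Wu)_S=(W_{SS}+W_{ST}RW_{TS})\,u_S .
\]
Condition on $\mathcal F_S$, assuming $\|W_{TT}\|\le4$. In each piece choose a vector $\hat D$ with $(\hat D-W)_{TT}\succeq\mu$, if there is one, and let $\hat R$ be the inverse of this matrix. The matrices $R$, $RD$, $\hat R$ and $\hat D\hat R$ have norm at most $C$.

For Euclidean unit vectors $w,w'\in\mathbb R^S$ put $v=W_{TS}w$ and $v'=(W_{ST})^Tw'$. The pairs $(v_j,v_j')$ are independent of each other and of $\mathcal F_S$. They are centered Gaussian, with variances $1/N$ and covariance $\tau\,w\cdot w'/N$. By (G1) and (G2), for $C$ large the bounds
\begin{gather*}
|w'^TW_{SS}w|\le C\sqrt\zeta,\qquad |v'^T\hat Rv-\tau(w\cdot w')N^{-1}\tr\hat R|\le C\sqrt\zeta,\\
|(\hat Rv)_B|_2+|(\hat D\hat Rv)_B|_2\le C\zeta^{1/5}\quad\text{for all }B\subset T\text{ with }|B|\le\sqrt\zeta N
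\end{gather*}
fail with probability at most $Ce^{-4\zeta N}$. In the last bound, each norm has mean at most $C\zeta^{1/4}$ and Lipschitz constant $CN^{-1/2}$, and there are at most $\exp(C\zeta^{2/5}N)$ sets $B$.

Let $w,w'$ range over a $1/4$-net with at most $9^{|S|}$ points. There are at most $e^{3\zeta N}$ choices of $(S,\hat D,w,w')$. Outside an event of probability $Ce^{-\zeta N}$, the bounds thus hold for all $S$, all $\hat D$ and, with a larger $C$, all unit vectors.

Let $D$ lie in the piece of $\hat D$. The set $B=\{j\in T:|D_j-\hat D_j|>\sqrt\zeta\}$ has at most $\sqrt\zeta N$ elements, and
\[
(\hat R-R)v=R(D-\hat D)\one_{T\setminus B}\hat Rv+RD\,\one_B\hat Rv-R\,\one_B\hat D\hat Rv .
\]
This vector has Euclidean norm at most $C\zeta^{1/5}$. Finally, $|\tau N^{-1}\tr\hat R-\chi_D|\le C\sqrt\zeta$. This follows from the argument for (\ref{trace}), since $(D-W)^{-1}$ and $R\oplus0$ differ by a matrix of bounded norm and rank at most $|S|$.
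\end{proof}

\subsection{A spectral gap at the ground state}

\subsubsection{Effective double wells}

The cavity method predicts that a neuron feels the potential $x^4/4-qx^2/2$ plus a linear term, where $q=a+\chi$ and $\chi$ is the susceptibility. In a ground state it should occupy the deeper well, so that $x_i^2\ge q$. This picture, and the rigid phase it leads to, appear in Refs.~\cite{BLRUZ,YMG}. We prove the form of it that we need.

Given $\eta,\alpha>0$, call a pair $(x,\chi)$ with $x\in\Omega$ \emph{rigid} if, with $q=a+\chi$,
\begin{itemize}
\item[(R1)] $c_0\le\chi\le C_0$ and $\|x^3\|\le C_0$;
\item[(R2)] $x_i^2\ge q-\eta$ for all $i$;
\item[(R3)] $\av{(3x^2-q)^{-1}}\le\chi+\eta$;
\item[(R4)] $\av{x^6\one_B}\le\eta$ whenever $|B|\le\alpha N$.
\end{itemize}
These conditions do not involve $J$.

\begin{lemma}\label{rigid}
There are constants $c_0,C_0>0$ such that for every small $\eta>0$ one can choose $\epsilon\in(0,\epsilon_0]$, $\alpha>0$ and $z\in(0,\eta]$ with the following property. W.h.p.\ the pair $(x^*,\chi^*)$ is rigid, where $\chi^*=N^{-1}\tr(3x^{*2}-a+z-J)^{-1}$.
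\end{lemma}

\begin{proof}
Drop the stars. Put $D=3x^2-a+z$, $M=D-J\succeq z$ and $R=M^{-1}$. We apply Lemma~\ref{iso} with $W=J$, $\mu=z$ and $\mathcal D_S=\{3y^2-a+z:y\in\mathcal G_S(\zeta/C)\}$. This is allowed by Lemma~\ref{cover}, by (\ref{incl}), and because $d(3y^2,3y'^2)\le C\|y-y'\|$ on $\Omega$. Since $\zeta$ can be any small constant, (\ref{onsager}) holds for all $|S|\le2$ with a factor $o(1)$ on its right side. Here $o(1)$ tends to zero in probability, uniformly over sites, at fixed $z$ and $\epsilon$.

Fix $i$ and let $v=Re_i/R_{ii}$, so that $v_i=1$ and $Mv=e_i/R_{ii}$. The choice $S=\{i\}$ gives
\begin{equation}\label{Rii}
1/R_{ii}=D_i-\chi+o(1)=3x_i^2-q+z+o(1).
\end{equation}
As $1/R_{ii}\ge z$, we have $D_i-\chi\ge z/2$ for all $i$. In particular $\chi\le\av D\le C$. Jensen's inequality gives $\chi\ge N/\tr M\ge c$, and $x^3=ax+Jx$ gives $\|x^3\|\le C$. This proves (R1). The choice $S=\{i,j\}$ gives $|(D_j-\chi)v_j|\le o(1)(1+|v_j|)$, whence $\max_{j\ne i}|v_j|=o(1)$.

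For (R2) we may assume $x_i^2\le q$. Then $v^TMv=1/R_{ii}\le C$, so $|v|_2^2$ and $\sum_jx_j^2v_j^2$ are at most $C/z$. The displacement $u=-2x_iv$ reverses $x_i$ and moves every other neuron by $o(1)$. Since all $|x_j|\ge2b$, it changes only the $i$th term of the tilt. Minimality of $x$ and the exact Taylor expansion of $H$ give
\[
-2\epsilon\le\tfrac12u^T(M-z)u+\sum_j\big(x_ju_j^3+\tfrac14u_j^4\big)\le\frac{2x_i^2}{R_{ii}}-4x_i^4+o(1).
\]
By (\ref{Rii}), $x_i^2\ge q-z-\epsilon/b^2-o(1)$. This is (R2) when $z$ and $\epsilon$ are small. Now $3x_i^2-q\ge c_0$ for all $i$. So (R3) follows, for small $z$, from (\ref{Rii}) and $\chi=N^{-1}\sum_iR_{ii}$.

For (R4), fix a small $\zeta$ and let $|B|\le\zeta^{25}N$. By (\ref{incl}), $x$ lies within $2\zeta$ of one of $e^{\zeta N}$ points $y\in\Omega$ determined by $\mathcal F_B$. Given $\mathcal F_B$, the vector $J_{BB^c}y_{B^c}$ has independent centered Gaussian entries of bounded variance. By (G1) and a union bound, w.h.p.\ its Euclidean norm is at most $C\sqrt{\zeta N}$ for all $B$ and $y$. Also $\|x\one_B\|+\|y\one_B\|\le C\zeta$. Hence $\|x^3\one_B\|=\|(ax+Jx)\one_B\|\le C\sqrt\zeta$. Choose $\zeta$ with $C^2\zeta\le\eta$ and put $\alpha=\zeta^{25}$.
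\end{proof}

\subsubsection{Exclusion of soft modes}

Given $r>0$, call $D\in\mathbb R^N$ \emph{admissible} for a rigid pair $(x,\chi)$ if
\[
\min_iD_i\ge q+\chi\qquad\text{and}\qquad d(D,3x^2-a)\le r .
\]
For small $\eta$, the vector $3x^2-a$ is itself admissible.

\begin{lemma}\label{gap}
There is a constant $\mu\in(0,1]$, independent of $\eta$, with the following property. For every small $\eta$, with $\epsilon,\alpha,z$ as in Lemma~\ref{rigid}, there is $r>0$ such that w.h.p.\ $D-J\succeq2\mu$ for all $D$ admissible for $(x^*,\chi^*)$.
\end{lemma}

\begin{proof}
Let $\mathcal I$ be the deterministic set of all $(x,\chi,D,y)$ with $(x,\chi)$ rigid, $D$ admissible and $\|y\|=1$. Write $y=tx+w$ with $\av{xw}=0$. Then $|t|\le C$ and $\|w\|\le1$. Put
\[
U=\av{(D-x^2+a)y^2+(x^2-a)w^2}.
\]
At a critical point $x$ of $H$, the symmetric matrix $x^2-a-J$ annihilates $x$. Its quadratic form thus has the same value at $y$ and at $w$, and
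\begin{equation}\label{ident}
\av{y\,(D-J)y}=U-\av{w\,Jw}.
\end{equation}

\emph{Step 1: a deterministic bound.} Let $\nu=c_0/10$, $\lambda=\chi+\nu$ and $f=(x^2-q-\nu)x$. Consider the quadratic form $Q(y)=U-\lambda\|w\|^2$. It can be written in two ways, whose summands agree site by site:
\begin{align}
Q(y)&=\av{(D-x^2+a)y^2+(x^2-q-\nu)w^2}\label{Q1}\\
&=\av{(D-\lambda)y^2-2tfy+t^2fx}.\label{Q2}
\end{align}
The set $B=\{i:|D_i-3x_i^2+a|>\sqrt r\}$ has at most $\sqrt rN\le\alpha N$ elements when $r$ is small. Outside $B$, by (R2), the summand in (\ref{Q1}) is at least $qy_i^2/2-(\eta+\nu)w_i^2$. On $B$ we use $D_i-\lambda\ge0.9q$ and $|f_i|\le C|x_i|^3$ to see that the summand in (\ref{Q2}) is at least $qy_i^2/2-Cx_i^6$. By (R4),
\begin{equation}\label{Qpos}
Q(y)\ge q/2-\nu-C\eta\ge q/4 .
\end{equation}

\emph{Step 2: an independent Gaussian vector.} Let $\xi$ be a standard Gaussian vector in $\mathbb R^N$, independent of $J$. We claim that, for small fixed $\zeta$ and $r$, w.h.p.
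\begin{equation}\label{claim}
2\|w\|\av{\xi w}-U\le-\nu/20\qquad\text{on }\mathcal I\cap\{x\in\mathcal G(\zeta^6)\}.
\end{equation}
Put $\Gamma=(D-\lambda)^{-1}$ and $\Gamma_0=(3x^2-q-\nu)^{-1}$. On rigid pairs, the components of $\Gamma_0$, $\Gamma_0x$ and $\Gamma_0f$ are $C$-Lipschitz functions of $(x_i,\chi)$. By Lemma~\ref{cover}, w.h.p.\ the rigid pairs with $x\in\mathcal G(\zeta^6)$ have a $C\zeta$-net of at most $e^{2\zeta N}$ points, chosen independently of $\xi$. Apply (G1) and (G2) on the net, and extend to the other pairs using $\av{\xi^4}\le4$. This shows that w.h.p., uniformly over these pairs,
\[
\av{\xi x},\quad\av{\xi\Gamma_0x},\quad\av{\xi\Gamma_0f},\quad\av{\Gamma_0(\xi^2-1)}\quad\text{are all }O(\sqrt\zeta).
\]
Moreover $\|\xi(\Gamma-\Gamma_0)\|\le Cr^{1/4}$ for admissible $D$. Write $e=\sqrt\zeta+r^{1/4}$. Then $\av{x\,\Gamma\xi}$ and $\av{f\,\Gamma\xi}$ are $O(e)$. By (\ref{Q2}), the bilinear form associated with $Q$ satisfies
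\[
Q(y,\Gamma\xi)=\av{\xi w}+O(e),\qquad Q(\Gamma\xi)=\av{\Gamma_0}+O(e).
\]
Since $a\ge0$ we have $\chi\le q$. Hence (R2) and (R3) give, for small $\eta$,
\[
\av{\Gamma_0}\le(\chi+\eta)\Big(1+\frac{\nu}{2q-3\eta-\nu}\Big)\le\chi+\frac23\nu .
\]
For small $e$ it follows that $Q(\Gamma\xi)\le\lambda-\nu/4$. The Cauchy--Schwarz inequality for $Q$ then gives $\av{\xi w}^2\le(\lambda-\nu/4)Q(y)+O(e)$. Therefore
\[
2\|w\|\av{\xi w}-U\le\frac{\av{\xi w}^2}\lambda-Q(y)\le-\frac{\nu q}{16\lambda}+O(e).
\]
As $\lambda\le1.1q$, this proves (\ref{claim}). On all of $\mathcal I$, the left side of (\ref{claim}) is at most $2\|\xi\|\le3$, because $U\ge0$ by (\ref{Qpos}).

\emph{Step 3: comparison.} Let $s=\zeta^6/(3+\nu/20)$ and
\[
X=\sup_{\mathcal I}\big[-H_\omega(x)+s(\av{wJw}-U)\big],\qquad
Y=\sup_{\mathcal I}\big[-H_\omega(x)+s(2\|w\|\av{\xi w}-U)\big].
\]
Treating $x\in\mathcal G(\zeta^6)$ and $x\notin\mathcal G(\zeta^6)$ separately, Step 2 gives $Y\le-E-s\nu/20$ w.h.p.

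The two processes have the same means. Since $\av{xw}=0$, the variance of an increment of the second exceeds that of the first by
\[
\frac1N\Big[2s\big(\av{xw'}^2+\av{x'w}^2\big)+2s^2\big(\|w\|^2-\|w'\|^2\big)^2+4s^2\big(\|w\|\|w'\|-\av{ww'}\big)^2\Big]\ge0 .
\]
By (G4), $\EE X\le\EE Y$. By (G1), each of $X$, $Y$ and $E$ differs from its mean by $o(1)$ in probability. Hence $X\le-E-s\nu/40$ w.h.p. By Lemma~\ref{rigid} we may insert $(x^*,\chi^*)$ in the supremum. Then (\ref{ident}) gives $\av{y\,(D-J)y}\ge\nu/40$ for all admissible $D$ and all $\|y\|=1$. We take $\mu=\min(\nu/80,1)$.
\end{proof}

\subsection{Non-reciprocal couplings}

We now prove Proposition~\ref{repair}. The constants are chosen in the following order: $\mu$ from Lemma~\ref{gap}; a small $\eta$, which fixes $\epsilon,\alpha,z,r$; a small $\zeta_*$ introduced below; and finally $\kappa$. For $\tau\ge1-\kappa^2/36$, w.h.p.\ $\|W-J\|\le\kappa$ and $\|W\|\le4$. We take $\kappa\le\mu$, so that $D-W\succeq\mu$ for all admissible $D$. We write $\chi=\chi^*$.

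The use of many rounds with a summable loss of margin is in the spirit of Kim and Roche's construction for the perceptron \cite{KR}. Here no fresh randomness is available in later rounds, and Lemma~\ref{iso} takes its place.

\subsubsection{Fixed points with prescribed wells}

Let $\theta=\sqrt{2q/3}$. Define $\psi_+(t)=t^3-qt$ for $t\ge\theta$, and $\psi_+(t)=2\psi_+(\theta)-\psi_+(2\theta-t)$ for $t<\theta$. Put $\psi_-(t)=-\psi_+(-t)$. These functions have cubic growth, and $\psi_\pm'(t)=3(\theta+|{\pm t}-\theta|)^2-q\ge q$. For $\sigma\in\{\pm1\}^N$ let
\[
F_\sigma(x)=\psi_\sigma(x)+\chi x-Wx ,
\]
where $\psi_{\sigma_i}$ acts on the $i$th component. A zero of $F_\sigma$ with $\sigma_ix_i\ge\theta$ for all $i$ is a fixed point of (\ref{dyn}).

We have $F_\sigma(x')-F_\sigma(x)=(D-W)(x'-x)$, with the \emph{slope vector}
\[
D=\chi+\int_0^1\psi_\sigma'\big(x+s(x'-x)\big)\,ds\ \ge\ \chi+q .
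\]
If $x,x',y$ have bounded norms, the formula for $\psi'_\pm$ gives
\begin{equation}\label{slope}
d(D,3y^2-a)\le C\big(\|x-y\|+\|x'-y\|\big)+N^{-1}\#\{i:\sigma_iy_i<\theta\}.
\end{equation}
Let $\sigma^0=\sgn x^*$, so that $\sigma_i^0x_i^*\ge\theta$ by (R2). Take $y=x^*$ in (\ref{slope}). We find a radius $r_1\in(0,1]$, depending on $r$, such that $D$ is admissible whenever $\|x-x^*\|$, $\|x'-x^*\|$ and $\|\sigma-\sigma^0\|$ are at most $r_1$. In that range
\begin{equation}\label{mono}
\av{(x'-x)\,(F_\sigma(x')-F_\sigma(x))}\ge\mu\|x'-x\|^2 .
\end{equation}
So $F_\sigma$ has at most one zero within $r_1$ of $x^*$, which we call $x(\sigma)$. If $\|y-x^*\|\le r_1/2$ and $\|F_\sigma(y)\|\le\mu r_1/2$, then $x(\sigma)$ exists and
\begin{equation}\label{solve}
\|x(\sigma)-y\|\le\|F_\sigma(y)\|/\mu .
\end{equation}
Indeed, $\av{(x-y)F_\sigma(x)}\ge0$ on the sphere of that radius about $y$, and Brouwer's theorem gives a zero in the ball.

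\subsubsection{The cascade}

Let $\ell_n=\theta[1+1/(n+10)]$. Given $\sigma^k$, put $x^k=x(\sigma^k)$. Choose a threshold $t_k\in[\ell_{2k+1},\ell_{2k}]$ such that
\begin{equation}\label{anti}
N^{-1}\#\{i:|\sigma_i^kx_i^k-t_k|\le s\}\le C(k+1)^2s\qquad\text{for all }s>0 .
\end{equation}
This is possible by the Hardy--Littlewood maximal inequality. It states that, for a probability measure on $\mathbb R$, the points $t$ for which some interval $[t-s,t+s]$ has mass greater than $\Lambda s$ form a set of length at most $6/\Lambda$. Let
\[
V_k=\{i:\sigma_i^kx_i^k<t_k\}.
\]
If $V_k$ is empty we stop. Otherwise we obtain $\sigma^{k+1}$ by reversing $\sigma^k$ on $V_k$.

Define the cavity fields and the size of round $k$ by
\[
h^k=\psi_{\sigma^k}(x^k)=(W-\chi)x^k,\qquad\rho_k=\big\|(1+|h^k|)\one_{V_k}\big\| .
\]
Then $i\in V_k$ if and only if $\sigma_i^kh_i^k<\psi_+(t_k)$. With $m_0=\theta q/5$ we have
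\begin{equation}\label{levels}
-C\le\psi_+(t_k)\le-m_0,\qquad\psi_+(t_k)-\psi_+(t_{k+1})\ge c(k+1)^{-2}.
\end{equation}

Since $F_{\sigma^0}(x^*)=(J-W)x^*$, Eq.~(\ref{solve}) gives $\|x^0-x^*\|\le C\kappa$. The fields $h^*=(J-\chi)x^*=x^{*3}-qx^*$ therefore satisfy $\|h^0-h^*\|\le C\kappa$. By (R2), $\sigma_i^0h_i^*\ge-C\eta\ge-m_0/2$. So $1+|h_i^0|\le C|h_i^0-h_i^*|$ on $V_0$, and $\rho_0\le C_1\kappa$ for a constant $C_1$. We show by induction that w.h.p., until the process stops,
\begin{equation}\label{decay}
\rho_k\le C_1\kappa\,\beta^k,\qquad\beta=9^{-20}.
\end{equation}

Assume (\ref{decay}) up to $k$, with $V_k$ nonempty. Then $\rho_k\ge N^{-1/2}$, so
\begin{equation}\label{range}
C_1\kappa\beta^k\ge N^{-1/2}.
\end{equation}
The vector $y=\psi_{\sigma^{k+1}}^{-1}(h^k)$ differs from $x^k$ only on $V_k$. Since $|\psi_\pm^{-1}(h)|\le C(1+|h|)$, we have $\|y-x^k\|\le C\rho_k$. Also $F_{\sigma^{k+1}}(y)=(\chi-W)(y-x^k)$. By (\ref{solve}), $x^{k+1}$ exists and
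\begin{equation}\label{step}
\|x^{k+1}-x^k\|+\|\sigma^{k+1}-\sigma^k\|\le C\rho_k .
\end{equation}
These increments are summable. So all iterates stay within $C\kappa\le r_1/4$ of $(x^*,\sigma^0)$, which justifies each use of (\ref{solve}).

Put $u=x^{k+1}-x^k$ and $\Delta h=h^{k+1}-h^k=(W-\chi)u$. We claim that
\begin{equation}\label{viol}
1+|h_i^{k+1}|\le C(k+1)^2|\Delta h_i|\qquad\text{and}\qquad|u_i|\le C|\Delta h_i|\qquad\text{for }i\in V_{k+1}.
\end{equation}
The first bound follows from (\ref{levels}), because $\sigma_i^{k+1}h_i^k\ge\psi_+(t_k)$ while $\sigma_i^{k+1}h_i^{k+1}<\psi_+(t_{k+1})$. If $i\notin V_k$, the second follows from $\psi_\pm'\ge q$. If $i\in V_k$, then $h_i^k$ and $h_i^{k+1}$ have opposite signs and moduli at least $m_0$. In that case $|u_i|\le C(1+|h_i^k|+|h_i^{k+1}|)\le C|\Delta h_i|$.

Equations (\ref{step}) and (\ref{viol}) give the rough bound $\rho_{k+1}\le C(k+1)^2\rho_k$. Define
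\[
\delta_k=(\kappa\beta^k)^{1/25},\qquad\zeta_k=\zeta_*(k+1)^{-10},\qquad S=V_k\cup V_{k+1}.
\]
For small $\kappa$, uniformly in $k$, we have $\delta_k\le\zeta_k/2$ and $|S|/N\le\rho_k^2+\rho_{k+1}^2\le\delta_k^{25}\le\zeta_k^2$.

Let $D^k$ be the slope vector of $F_{\sigma^k}$ between $x^k$ and $x^{k+1}$. It is admissible, and $(D^k-W)u=F_{\sigma^k}(x^{k+1})$ vanishes outside $V_k$. By (\ref{trace}), (\ref{slope}) and $z\le\eta$, we have $|\chi_{D^k}-\chi|\le C(\sqrt\eta+\sqrt\kappa)$. For small $\eta$ and $\kappa$, (\ref{viol}) therefore gives $|(\chi_{D^k}-\chi)u_i|\le|\Delta h_i|/2$ on $V_{k+1}$. Hence $|\Delta h_i|\le2|(Wu-\chi_{D^k}u)_i|$ there.

Suppose that (\ref{onsager}) applies to $S$ and $D^k$ with $\zeta=\zeta_k$. Then
\[
\rho_{k+1}\le C(k+1)^2\zeta_k^{1/5}\rho_k=C\zeta_*^{1/5}\rho_k .
\]
We fix $\zeta_*\le\zeta_0$ so that $C\zeta_*^{1/5}\le\beta$, and this closes the induction. It remains to construct, for each $k$ in the range (\ref{range}), lists $\mathcal D_S$ that satisfy the hypotheses of Lemma~\ref{iso} and contain $D^k$.

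\subsubsection{Entropy of the cascade}

To the precision $\zeta_k$, the vector $D^k$ is already determined by an early round. Let $j=\lceil\frac12\log_9(k+1)\rceil$. Then $j\le k$, $\beta^j\le(k+1)^{-10}$ and $9^j\le9\sqrt{k+1}$. Every site with $\sigma_i^kx_i^j<\theta$ belongs to $V_j\cup\dots\cup V_k$. So (\ref{slope}), (\ref{step}) and the induction hypothesis give, for small $\kappa$,
\begin{equation}\label{early}
d\big(D^k,3(x^j)^2-a\big)\le C\kappa\beta^j\le\zeta_k/3 .
\end{equation}

A \emph{history} consists of the following deterministic data:
\begin{itemize}
\item a matrix $\tilde W$ with $\|\tilde W\|\le4$;
\item a rigid pair $(\tilde x^*,\tilde\chi)$ such that $D-\tilde W\succeq\mu$ for all its admissible $D$;
\item sequences $(\tilde\sigma^l,\tilde x^l)_{l\le j}$ and $(\tilde t_l)_{l<j}$ that obey the rules of the cascade for these data, including $\tilde\sigma^0=\sgn\tilde x^*$ and (\ref{anti}), with $\|\tilde x^l-\tilde x^*\|$ and $\|\tilde\sigma^l-\tilde\sigma^0\|$ at most $r_1/2$.
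\end{itemize}

\begin{lemma}\label{stab}
Let $\delta\le r_1/4$ and $|S|\le\delta N$. Take two histories, written with and without tildes, whose matrices agree on $S^c\times S^c$. Suppose that $\|x^*-\tilde x^*\|\le2\delta$, $|\chi-\tilde\chi|\le\delta$ and $|t_l-\tilde t_l|\le\delta$ for $l<j$. Then
\[
\|x^j-\tilde x^j\|\le C(j+1)\,\delta^{9^{-j}/6}.
\]
\end{lemma}

\begin{proof}
Let $\Delta_l=\delta+N^{-1}\#\{i:\sigma_i^l\ne\tilde\sigma_i^l\}$. By (R2), $\Delta_0\le C\delta$. The set $B=S\cup\{i:\sigma_i^l\ne\tilde\sigma_i^l\}$ has at most $\Delta_lN$ elements.

The cubic growth of $\psi_\pm$ and the equation $\psi_{\sigma^l}(x^l)=(W-\chi)x^l$ give $\av{(x^l)^6}\le C$. The same holds for $\tilde x^l$. Hence $\|F_{\sigma^l}(\tilde x^l)\|\le C$, and H\"older's inequality gives $\|x^l\one_B\|+\|\tilde x^l\one_B\|\le C\Delta_l^{1/3}$.

Outside $B$, the equations of the two histories differ only through $\chi$ and through the columns in $S$. Changing $\chi$ by at most $\delta$ changes $\psi_\pm(t)+\chi t$ by at most $C\delta(1+t^2)$. So $\|F_{\sigma^l}(\tilde x^l)\one_{B^c}\|\le C\Delta_l^{1/3}$. Since $\|\tilde x^l-x^*\|\le r_1$, we may use (\ref{mono}). Splitting the average over $B$ and $B^c$ gives
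\[
\mu\|\tilde x^l-x^l\|^2\le\av{(\tilde x^l-x^l)\,F_{\sigma^l}(\tilde x^l)}\le C\Delta_l^{1/3}.
\]

For any $s>0$, a new disagreement of signs at site $i$ requires $|x_i^l-\tilde x_i^l|>s$ or $|\sigma_i^lx_i^l-t_l|\le s+\delta$. By (\ref{anti}),
\[
\Delta_{l+1}\le\Delta_l+C\Delta_l^{1/3}s^{-2}+C(l+1)^2(s+\delta).
\]
The choice $s=\Delta_l^{1/9}$ gives $\Delta_{l+1}\le C(l+1)^2\Delta_l^{1/9}$. Iterating, $\Delta_j\le C(j+1)^{9/4}\delta^{9^{-j}}$. The lemma follows from $\|x^j-\tilde x^j\|\le C\Delta_j^{1/6}$.
\end{proof}

For each deterministic $S$ with $|S|\le\delta_k^{25}N$, consider all histories with $\tilde W=W$ on $S^c\times S^c$ and $\tilde x^*\in\mathcal G_S(\delta_k)$. Let $\mathcal D_S$ be the set of vectors within $d$-distance $\zeta_k/3$ of $3(\tilde x^j)^2-a$ for one of these histories. This set is determined by $\mathcal F_S$.

Sort the histories by the ball of the cover of $\mathcal G_S(\delta_k)$ that contains $\tilde x^*$, and by the cell of a grid of mesh $\delta_k$ that contains $(\tilde\chi,\tilde t_0,\dots,\tilde t_{j-1})$. By (\ref{range}) we have $k=O(\ln N)$, $\delta_k\ge N^{-1/30}$ and $\zeta_k\ge N^{-1/2}$. The number of classes is thus at most $e^{\delta_kN}(C/\delta_k)^{j+1}\le e^{\zeta_kN}$.

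Within one class, Lemma~\ref{stab} and $9^j\le9\sqrt{k+1}$ show that the vectors $3(\tilde x^j)^2-a$ have $d$-diameter at most
\[
C(k+1)\exp\Big(-c\,\frac{k+\ln(1/\kappa)}{\sqrt{k+1}}\Big)\le C(k+1)\exp\Big(-c\sqrt{k+\ln(1/\kappa)}\Big).
\]
For small $\kappa$ this is at most $\zeta_k/3$, simultaneously for all $k\ge0$. So the lists $\mathcal D_S$ satisfy the hypotheses of Lemma~\ref{iso} with $\zeta=\zeta_k$.

\subsubsection{End of the proof of Proposition~\ref{repair}}

For each of the $O(\ln N)$ values of $k$ allowed by (\ref{range}), apply Lemma~\ref{cover} with $\zeta=\delta_k$, and Lemma~\ref{iso} with $\zeta=\zeta_k$ to the lists just built. The sum of the failure probabilities tends to zero. We work on these events and on those of Lemmas~\ref{rigid} and \ref{gap}.

Under the induction hypothesis, the first $j$ rounds of the actual cascade form a history. By (\ref{incl}), it is one of the histories used for $S=V_k\cup V_{k+1}$. Then (\ref{early}) shows that $D^k\in\mathcal D_S$, so (\ref{onsager}) applies. This completes the proof of (\ref{decay}).

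By (\ref{range}), the cascade stops at some $k=O(\ln N)$. At that round $\sigma_i^kx_i^k\ge t_k>\theta$ for every $i$. So $x^k$ is a fixed point of (\ref{dyn}) with sign code $\sigma^k$. The vector $3(x^k)^2-a$ is the slope vector at $x=x'=x^k$, hence admissible, and (\ref{stable}) follows. Finally, $\sigma^k$ differs from $\sgn x^*$ in at most $N\sum_l\rho_l^2\le C\kappa^2N$ places. \qed

\end{document}
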